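\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Fisher Information after Learning and Plateau-Free Training of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning in a deep network stalls near points where the Fisher information matrix loses rank. The natural gradient has long been expected to avoid these plateaus, but existing guarantees either keep the network in a regime where the matrix changes little or assume that no singular point is met. We prove that none is met. Take any network with a linear output layer, built from the usual components: sigmoidal or ReLU units, residual paths, attention, normalization. Start it with zero output and with a Fisher matrix of rank $N$ on $N$ training examples. For almost every label vector, the natural gradient flow exists for all time, the weights converge, and the loss is exactly $e^{-2t}$ times its initial value. No matrix inversion is needed to reach zero loss. The damped unit-wise natural gradient and even the ordinary gradient do so when the labels are raised slowly from zero, and they can fail otherwise. For random networks of any depth in the feature-learning scaling, with any of the usual activation functions, the bounds for these flows are independent of the width. The proof rests on a lower bound for the Fisher information of every network that nearly fits generic labels, whatever its width and however it was trained.
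\end{abstract}

\section{Introduction}

The parameter space of a multilayer network contains singular points, where the Fisher information matrix degenerates and gradient learning is delayed or trapped (Fukumizu \& Amari, 2000). The natural gradient (Amari, 1998) is believed to be free of such plateaus. The classical evidence comes from committee machines (Rattray, Saad \& Amari, 1998) and from the local analysis of small perceptrons (Amari, Park \& Ozeki, 2006). Amari, Karakida and Oizumi (2018) sought this benefit at the cost of ordinary backpropagation. They showed that the Fisher matrix of a random deep network is unit-wise block diagonal up to small entries, and they inverted the block of a unit in closed form for Gaussian inputs. They also pointed out two gaps. The weights are no longer random after learning, and the inverse of the block diagonal part does not approximate the inverse of the whole matrix.

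Later work controls the Fisher matrix by keeping it close to its initial value. Zhang, Martens and Grosse (2019) proved fast convergence of the natural gradient in this lazy regime, and Karakida and Osawa (2020) did so for approximations that include the unit-wise one. In the scaling where features are learned, Arbel, Menegaux and Wolinski (2023) identified blow-up at a singular point as the main obstacle. They excluded it for one smooth hidden layer when the output weights are almost optimal from the start. For the ordinary gradient in that scaling, the general theorems say that the limit of learning is optimal if learning converges (Chizat \& Bach, 2018; Nguyen \& Pham, 2023; Chen et al., 2025; see also Petit, Poon \& Peyr\'e, 2026). Unconditional rates are known in special settings, such as a single trained hidden layer on linearly independent features (Chen, Vanden-Eijnden \& Bruna, 2022).

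We control the Fisher matrix by using the randomness of the labels in place of that of the weights. The outputs at which a network can be singular, at finite or at infinite weights, form a null set. Since the last layer is linear, this set is a cone. The natural gradient moves the output from zero to the labels along a ray, and almost every ray misses a null cone. This gives global convergence for all the usual architectures, with no condition on the scale of the weights or of the labels (Theorems 1 and 3).

The argument depends only on the path of the output. Any uniformly positive and bounded preconditioner follows the same path if the labels are raised gradually. Hence the explicit unit-wise method and the ordinary gradient also reach zero loss, and their trajectories approach solutions of the exact natural gradient equation (Theorems 2 and 3). For differentiable networks, convergence also holds for online learning with a finite learning rate (Theorem 4).

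Our main result is that for multilayer perceptrons the bound on the Fisher information is uniform over all widths (Theorem 5). Random deep networks in the feature-learning scaling of Yang and Hu (2021) are therefore trained to zero loss at a rate independent of the width (Theorem 6). All layers are trained, the activation function need not be homogeneous or smooth, and nothing is assumed about the trajectory.

Several of our tools have a long history. Following a generic path by Sard's theorem is the idea of the global Newton and homotopy methods (Smale, 1976; Chow, Mallet-Paret \& Yorke, 1978). Critical values at infinity were studied by Rabier (1997) and by Kurdyka, Orro and Simon (2000), nonsmooth versions by Ioffe (2007), and volumes of nearly critical values by Yomdin (1983). Jacot et al.\ (2022) used Carath\'eodory's theorem to reduce the width of homogeneous deep networks.

\section{Deep neural networks}

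We consider a network $f(x;\theta)=a\cdot h(x;w)$ with parameters $\theta=(a,w)\in\R^P$, where $a$ is the output layer and $w$ collects all other weights and biases. We fix $N$ training inputs $x_1,\dots,x_N$ and write the vector of outputs as
\begin{equation}\label{eq:F}
 F(\theta)=H(w)\,a\in\R^N .
\end{equation}
Several output units are covered by stacking their outputs. We assume only that the matrix $H(w)$ is a locally Lipschitz and tame function of $w$.

Here \emph{tame} means definable in the Pfaffian closure of the real field, which is an o-minimal structure (Speissegger, 1999). Every function composed of finitely many arithmetic operations, maxima, square roots, exponentials, logarithms and error functions is tame. Thus ReLU, tanh, softplus and GELU units are allowed. So are convolutions, residual paths, max-pooling, softmax attention, and normalization with a positive constant in the denominator. Periodic activation functions are not. We use three standard facts (van den Dries, 1998).

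\begin{description}
\item[(T1)] Sets and functions defined from tame ones by first-order formulas, for example by infima, are tame. From a tame family of nonempty sets, one can select an element as a tame function of the index.
\item[(T2)] A tame function on $E\subset\R^N$ is $C^1$ on an open set $E'\subset E$ such that $E\setminus E'$ is null.
\item[(T3)] The domain of a tame function of one variable splits into finitely many points and intervals on which the function is continuous and monotone. In a tame family, the number of pieces is bounded.
\end{description}

Let $\phi:E\to\R$ run through a tame family of bounded functions whose domains lie in a fixed cube of $\R^N$. Applying (T3) on lines parallel to the $i$-th axis and then Fubini's theorem, we obtain
\begin{equation}\label{eq:var}
 \int_E|\partial_i\phi|\,dy\le C\,(\sup\phi-\inf\phi),
\end{equation}
with one constant $C$ for the whole family.

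To include ReLU, let $\cJ(\theta)$ be the set of $N\times P$ matrices whose $k$-th row lies in the Clarke subdifferential of $F_k$ at $\theta$. This subdifferential is the convex hull of the limits of gradients at nearby points, where any null set of points may be ignored (Clarke, 1983). If $F$ is $C^1$, then $\cJ(\theta)$ consists of the Jacobian alone. In general $\cJ$ is locally bounded, has a closed tame graph, and has nonempty convex values. Along any absolutely continuous curve, for almost every $t$,
\begin{equation}\label{eq:chain}
 \frac{d}{dt}F(\theta(t))=J\dot\theta(t)\qquad\text{for all }J\in\cJ(\theta(t))
\end{equation}
(Davis et al., 2020, Theorem 5.8). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\section{Fisher information and learning rules}

In the regression model $y=F(\theta)+\varepsilon$ with $\varepsilon\sim N(0,I)$, the loss and the Fisher information matrix on the training inputs are
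\begin{equation}
 \cL(\theta)=\tfrac12|y-F(\theta)|^2,\qquad G=J^TJ .
\end{equation}
The rank of $G$ is at most $N$. We put
\begin{equation}
 \kappa(\theta)=\min\{|J^T\nu| : J\in\cJ(\theta),\ |\nu|=1\}
\end{equation}
and call $\theta$ \emph{singular} if $\kappa(\theta)=0$. The function $\kappa$ is lower semicontinuous. For a $C^1$ network, $\kappa^2$ is the $N$-th largest eigenvalue of $G$, which is the smallest eigenvalue of the tangent kernel $JJ^T$. Since $|\nabla\cL|^2\ge2\kappa^2\cL$, a plateau can occur only where $\kappa$ is small.

The natural gradient flow is
\begin{equation}\label{eq:ng}
 \dot\theta=G^{+}J^T(y-F)=J^{+}(y-F),
\end{equation}
where $+$ denotes the Moore--Penrose inverse. Here and below, a solution is a locally absolutely continuous curve that satisfies the equation for almost every $t$ with some $J\in\cJ(\theta(t))$.

The unit-wise method replaces $G$ by a block diagonal matrix $G^*$ (Ollivier, 2015). Amari, Karakida and Oizumi (2018) assign to a unit with activation function $\varphi$ and weight-bias vector $w^*$ the block
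\begin{equation}
 \mathrm{E}\big[\varphi'(w^*\cdot x^*)^2\,x^*x^{*T}\big],\qquad x^*=(x,1),\quad x\sim N(0,I).
\end{equation}
This is a multiple of the identity plus a matrix of rank at most two, so $(G^*+\lambda I)^{-1}$ is explicit for any damping $\lambda>0$. If $|\varphi'|\le\beta$, its eigenvalues lie between $(\beta^2+\lambda)^{-1}$ and $\lambda^{-1}$. We treat it, and the ordinary gradient, as instances of a symmetric preconditioner $M(\theta)$ with
\begin{equation}
 mI\preceq M(\theta)\preceq m^{-1}I,\qquad 0<m\le1 .
\end{equation}

We combine $M$ with a \emph{ramp} of the labels. Let $\theta_0$ be the initial point, $F_0=F(\theta_0)$ and $v=y-F_0$. For a ramp time $T$, the learning rule is
\begin{equation}\label{eq:ramp}
 \dot\theta=MJ^T(y_t-F),\qquad y_t=F_0+\min\{1,t/T\}\,v .
\end{equation}
After time $T$, this is the usual preconditioned gradient flow of $\cL$. We take $M$ to be continuous. Then solutions exist and can be continued as long as they are bounded (Filippov, 1988). The estimates for \eqref{eq:ramp} do not otherwise use continuity. They therefore also cover the unit-wise matrix for ReLU, which is discontinuous at $w^*=0$.

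\section{Structure of singularities of the Fisher information matrix}

We first locate the outputs at which a network can be singular. Learning might send the weights to infinity, so we need an estimate that covers large weights as well. A \emph{cone} will mean a set invariant under multiplication by positive numbers. The following lemma is used here and again in Section 6.

\medskip
\noindent\textbf{Cone Lemma}\quad Let $\mu:\R^N\times[2,\infty)\to[0,1]$ be tame and nonincreasing in its second argument. Assume the following.
\begin{description}
\item[(a)] For each cube $D$ there is a constant $C$ such that, for all $R\ge2$ and $0<\epsilon\le1/2$, the set
\[
 E(R,\epsilon)=\Big\{y\in D:\ \mu(y,R)<\frac{\epsilon}{R\log R}\Big\}
\]
has volume at most $C\epsilon\log(1/\epsilon)$.
\item[(b)] For $p>0$ and $\bar p=\max\{1,p\}$, we have $\mu(py,\bar pR)\le\bar p\,\mu(y,R)$.
\end{description}
Then there is an open cone $\cR\subset\R^N$ with null complement such that $\mu(y,R)R\log R$ has a positive lower bound on $Q\times[2,\infty)$ for every compact $Q\subset\cR$.

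\begin{proof}
Put $g(y)=\inf_{R\ge2}\mu(y,R)R\log R$, which is tame. Suppose $g(y)=0$. If the infimum is approached along bounded $R$, then $\mu(y,R)=0$ for all large $R$ by monotonicity. Otherwise it is approached as $R\to\infty$, and $\mu(y,R)R\log R$ is eventually monotone by (T3). In both cases this product tends to $0$ as $R\to\infty$.

Hence each zero of $g$ in $D$ belongs to $E(R,\epsilon)$ for all large integers $R$. By Fatou's lemma and (a), these zeros have volume at most $C\epsilon\log(1/\epsilon)$. Letting $\epsilon\to0$, we see that $g>0$ almost everywhere.

Let $\cR$ be the set of points having a neighborhood on which $g$ has a positive lower bound. It is open. It contains every point where $g$ is positive and continuous, so its complement is null by (T2). By (b), $g(py)\le C_p\,g(y)$ for every $p>0$. Thus $py\in\cR$ implies $y\in\cR$, and $\cR$ is a cone. The bound on $Q$ follows by compactness.
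\end{proof}

We measure the size of a network by $r(\theta)=\max\{2,|\theta|\}$.

\begin{theorem}\upshape
There is an open cone $\cR\subset\R^N$ with null complement having the following property. For every compact $Q\subset\cR$ there is $c_Q>0$ such that
\begin{equation}\label{eq:main}
 \kappa(\theta)\ge\frac{c_Q}{r(\theta)\log r(\theta)}\qquad\text{whenever }F(\theta)\in Q .
\end{equation}
\end{theorem}

\begin{proof}
We apply the Cone Lemma to
\[
 \mu(y,R)=\min\big\{1,\ \inf\{\kappa(\theta):F(\theta)=y,\ |\theta|\le R\}\big\}.
\]
By \eqref{eq:F}, replacing $a$ by $pa$ multiplies $F$ by $p$. It turns $J=(J_a,J_w)\in\cJ(a,w)$ into $(J_a,pJ_w)\in\cJ(pa,w)$. This proves (b).

For (a), use (T1) to select, for $y\in E=E(R,\epsilon)$, a point $\theta$, a matrix $J\in\cJ(\theta)$ and a unit vector $\nu$ such that
\[
 F(\theta)=y,\qquad|\theta|\le R,\qquad|J^T\nu|\le\frac{\epsilon}{R\log R}.
\]
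The selection is a tame function of $(y,R,\epsilon)$. We differentiate $F(\theta(y))=y$ along coordinate lines. By (T2), \eqref{eq:chain} and Fubini's theorem, $\nu_i=(J^T\nu)\cdot\partial_i\theta$ at almost every $y\in E$. Therefore
\[
 1\le\sum_i|\nu_i|\le\frac{\epsilon}{R\log R}\sum_i|\partial_i\theta| .
\]
Each coordinate of $\theta$ lies in $[-R,R]$. Integrating over $E$ and using \eqref{eq:var}, we get $\vol E\le C\epsilon/\log R$, which implies (a).
\end{proof}

\noindent\textbf{Remark:} Labels produced by any teacher with additive Gaussian noise lie in $\cR$ with probability one. Discrete labels can be moved into $\cR$ by an arbitrarily small random perturbation. For a smooth semialgebraic map, \eqref{eq:main} outside a null set follows from Kurdyka, Orro and Simon (2000), even without the logarithm. We allow the logarithm for the sake of Section 6.

\medskip
Theorem 1 says nothing at the output $0$, where learning begins. There we use the initial point. Suppose that, for some $r_0$ and some $\kappa_0,\rho>0$,
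\begin{equation}\label{eq:init}
 r(\theta_0)\le r_0,\qquad \kappa(\theta)\ge\kappa_0\ \text{ for }|\theta-\theta_0|\le\rho .
\end{equation}
Every nonsingular point satisfies this with suitable constants.

\medskip
\noindent\textbf{Ray Lemma}\quad Let $y\in\cR$ and $K>0$, and assume \eqref{eq:init}. There are $\zeta\in(0,1]$, $\kappa_*>0$ and a closed set $\Omega$ on which $\kappa\ge\kappa_*$, with the following property. Let $\theta(t)$, $0\le t\le t_1$, be an absolutely continuous curve from $\theta_0$. Suppose that for each $t$ there is $\alpha(t)\in[0,1]$ with
\begin{equation}\label{eq:ray}
 |F(\theta(t))-\alpha(t)y|\le\zeta,\qquad
 \int_0^t\kappa(\theta)\,|\dot\theta|\,ds\le K\alpha(t).
\end{equation}
Then the curve lies in $\Omega$ and has length at most $K/\kappa_*$. The numbers $\zeta$ and $\kappa_*$ depend only on $y,K,r_0,\kappa_0,\rho$, the cone $\cR$ and the constants $c_Q$.

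\begin{proof}
Put $\alpha_0=\min\{1,\kappa_0\rho/(2K)\}$. The segment from $\alpha_0y$ to $y$ lies in the open cone $\cR$. Choose $\zeta\le1$ so that the closed $\zeta$-neighborhood $Q$ of this segment also lies in $\cR$.

If $\alpha(t)\le\alpha_0$, the curve has not left the ball $B=\{|\theta-\theta_0|\le\rho\}$ by time $t$, because leaving it contributes at least $\kappa_0\rho$ to the integral. If $\alpha(t)\ge\alpha_0$, then $F(\theta(t))\in Q$. So the curve lies in $B\cup F^{-1}(Q)$. On this set $\kappa\ge c/(r\log r)$, where $c=\min\{c_Q,\kappa_0\}$. Since $r$ is $1$-Lipschitz,
\[
 \frac{d}{dt}\log\log r\le\frac{|\dot\theta|}{r\log r}\le\frac{\kappa|\dot\theta|}{c}.
\]
Hence $r\le R_*$ along the curve, where $\log R_*=e^{K/c}\log r_0$. Take $\Omega=\{r\le R_*\}\cap(B\cup F^{-1}(Q))$ and $\kappa_*=c/(R_*\log R_*)$. The bound on the length follows from \eqref{eq:ray}.
\end{proof}

\section{Unit-wise and exact natural gradient learning}

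Fix $y\in\cR$ and $m$. Let $\zeta,\kappa_*,\Omega$ be given by the Ray Lemma with $K=8(|y|+1)/m^2$, and put
\begin{equation}
 T_0=\frac{8(|y|+1)}{m\kappa_*^2\,\zeta}.
\end{equation}
We call $\theta_0$ \emph{admissible} if it satisfies \eqref{eq:init} and $|F_0|\le\zeta/2$. In that case $|v|\le|y|+1$.

A nonsingular point with zero output is admissible for every $y\in\cR$ and every $m$. One example is $a=0$ with $H(w)$ of rank $N$. Another, which needs no wide layer, is given after Theorem 4.

\begin{theorem}\upshape
Let $\theta_0$ be admissible and $T\ge T_0$. Every solution of \eqref{eq:ramp} extends to all $t\ge0$, stays in $\Omega$, has length at most $K/\kappa_*$, and satisfies
\begin{equation}\label{eq:track}
 |y_t-F(\theta(t))|\le\frac{|v|}{m\kappa_*^2T}\,\exp\big\{-m\kappa_*^2\max(t-T,0)\big\}.
\end{equation}
In particular, the weights converge to a nonsingular point of zero loss.
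\end{theorem}

\begin{proof}
Put $e=y_t-F$ and $\alpha(t)=\min\{1,t/T\}$. By \eqref{eq:chain}, $\dot e=\dot\alpha v-JMJ^Te$. Since $e^TJMJ^Te\ge m\kappa|J^Te||e|$, we have for almost every $t$
\begin{equation}\label{eq:de}
 \frac{d}{dt}|e|\le|v|\dot\alpha-m\kappa|J^Te| .
\end{equation}
This includes the times with $e=0$, at almost all of which the left side vanishes. We also have $|J^Te|\ge m|\dot\theta|$ and $e(0)=0$. Integrating \eqref{eq:de} gives
\[
 m^2\int_0^t\kappa|\dot\theta|\,ds\le|v|\alpha(t),
\]
which implies the second condition in \eqref{eq:ray}. The first condition holds as long as $|e|\le\zeta/2$, because $|F-\alpha y|\le|e|+|F_0|$.

Up to the first time at which $|e|=\zeta/2$, the Ray Lemma therefore gives $\kappa\ge\kappa_*$. Then \eqref{eq:de} becomes $\frac{d}{dt}|e|\le|v|\dot\alpha-m\kappa_*^2|e|$, which yields \eqref{eq:track}. By the choice of $T_0$ we get $|e|\le\zeta/8$, so that time never comes. The bound on the length shows that the solution extends to all times and converges. Its limit lies in the closed set $\Omega$.
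\end{proof}

The exact natural gradient needs no ramp, because it produces one by itself.

\begin{theorem}\upshape
Let $\theta_0$ be admissible.
\begin{description}
\item[(i)] The natural gradient flow \eqref{eq:ng} has a solution on $[0,\infty)$. Every solution stays in $\Omega$, has length at most $K/\kappa_*$, and satisfies
\begin{equation}
 \cL(\theta(t))=e^{-2t}\cL(\theta_0).
\end{equation}
\item[(ii)] For any $M$, let $\vartheta_T(\alpha)=\theta(T\alpha)$, $0\le\alpha\le1$, be rescaled solutions of \eqref{eq:ramp}. Every sequence $T\to\infty$ has a subsequence along which they converge uniformly. After the change of time $\alpha=1-e^{-t}$, each limit satisfies the natural gradient equation $G\dot\theta=J^T(y-F)$.
\end{description}
\end{theorem}

\begin{proof}
Consider a solution of \eqref{eq:ng} on $[0,t_1]$ with $\kappa>0$ on $[0,t_1)$. There $JJ^+=I$, so \eqref{eq:chain} gives $\dot F=y-F$. Hence $F=F_0+\alpha v$ with $\alpha=1-e^{-t}$, and $\kappa|\dot\theta|\le|y-F|=|v|\dot\alpha$. Thus \eqref{eq:ray} holds on $[0,t_1]$, and $\kappa(\theta(t_1))\ge\kappa_*$. The singular set is closed, and we have shown that there is no first time of reaching it. This proves (i) except for existence.

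For (ii), put $e=y_t-F$ and let a prime denote $d/d\alpha$. By Theorem 2, the curves $\vartheta_T$ lie in a compact subset of $\Omega$ and $|e|\le C/T$. So $\vartheta_T'=TMJ^Te$ is uniformly bounded, and the Arzel\`a--Ascoli theorem applies. Each limit $\vartheta$ is a Lipschitz curve in $\Omega$ with $F(\vartheta(\alpha))=F_0+\alpha v$. By \eqref{eq:chain}, for almost every $\alpha$,
\begin{equation}\label{eq:lift}
 J\vartheta'=v\qquad\text{for all }J\in\cJ(\vartheta).
\end{equation}
After the change of time this reads $J\dot\theta=y-F$. Multiplying by $J^T$ proves (ii).

For existence in (i), take $M=I$. The function $\Psi(\theta)=\max_{J\in\cJ(\theta)}|J^+v|$ is bounded and upper semicontinuous on $\Omega$. From $\vartheta_T'=TJ^Te$, $J\vartheta_T'=v-e'$ and $v=JJ^+v$, we have
\[
 |\vartheta_T'|^2=Te\cdot(v-e')=\vartheta_T'\cdot J^+v-\frac T2\big(|e|^2\big)' .
\]
Hence $|\vartheta_T'|^2\le\Psi(\vartheta_T)^2-T(|e|^2)'$. The integral of the last term over any interval is $O(1/T)$. We pass to the limit, using weak lower semicontinuity on the left and the reverse Fatou lemma on the right. This gives $\int|\vartheta'|^2\le\int\Psi(\vartheta)^2$ on every interval, so $|\vartheta'|\le\Psi(\vartheta)$ almost everywhere.

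For a matrix $J$ attaining $\Psi(\vartheta)$, the vector $\vartheta'$ solves \eqref{eq:lift} and is no longer than the unique shortest solution $J^+v$. So $\vartheta'=J^+v$, and $\vartheta(1-e^{-t})$ solves \eqref{eq:ng}.
\end{proof}

Part (ii) justifies the unit-wise method without comparing $G^*$ with $G$. The equation $G\dot\theta=J^T(y-F)$ determines $\dot\theta$ up to the kernel of $G$, and in the limit of a slow ramp the preconditioner affects only that freedom.

The next theorem, proved in Appendix I, treats finite learning rates.

\begin{theorem}\upshape
Let $F$ be $C^1$ and let $\theta_0$ be admissible. For all sufficiently small $\eta>0$, each of the following algorithms converges to a point of zero loss, and the loss eventually decreases geometrically.
\begin{description}
\item[(i)] Natural gradient descent with any sufficiently small damping $\lambda\ge0$:
\[
 \theta\leftarrow\theta+\eta\,(G+\lambda I)^{+}J^T(y-F).
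\]
\item[(ii)] Online learning with a ramp time $T\ge T_0$. In epoch $i=0,1,\dots$, each example $k$ is presented once, in any order, and
\[
 \theta\leftarrow\theta+\eta\,\big((y_{i\eta})_k-F_k(\theta)\big)\,M(\theta)\nabla F_k(\theta).
\]
\end{description}
\end{theorem}

\noindent\textbf{Remark:} These theorems need almost no over-parameterization. Suppose that $F$ is analytic and can fit some set of labels of positive measure. By Sard's theorem, $\det JJ^T$ is not identically zero, so it is nonzero almost everywhere. Draw $(a,w)$ from any density, and add two copies of the network started at $(a,w)$ and $(-a,w)$, as in Chizat, Oyallon and Bach (2019). The sum has zero output and is nonsingular with probability one. Thus twice the number of parameters that suffices to represent noisy labels suffices to learn them.

\medskip
\noindent\textbf{Remark:} The ramp cannot be omitted. Take two ReLU units without biases, the inputs $x_1=(1,0)$ and $x_2=(-1,1)$, and the initial values $a=0$, $w_1=(1,2)$, $w_2=(1,0)$. This point is nonsingular and has zero output. The block of $G^*$ for such a unit is $I/2$. So, up to a change of time, the unit-wise and the ordinary rules are both gradient flows with rate $1$ for $a$ and some rate $p>0$ for $w$.

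Use fixed labels with $1<y_2<2$ and $y_1$ large. In the time $\tau=y_1t$, on bounded intervals, the equations are $da_j/d\tau=w_{j1}$ and $dw_j/d\tau=pa_jx_1$, up to terms of order $1/y_1$. Thus $w_{j1}$ is close to $\cosh(\sqrt p\,\tau)$ and $w_{j2}$ is almost constant. When the hyperbolic cosine reaches $3$, we have $w_j\cdot x_2<0$, $a_j>0$ and $F_1<y_1$. From then on $y_1-F_1$ keeps its sign, $a_j$ and $w_{j1}$ increase, and $w_{j2}$ is fixed. Hence $F_2=0$ forever, and the loss stays above $1/2$ for an open set of labels. See Boursier and Flammarion (2024) for a related failure at large width.

\medskip
\noindent\textbf{Remark:} A condition on the initial output is also needed. Let $F=a\max(w,0)$, started at $(a,w)=(-2,1)$. The natural and the ordinary gradient both conserve $a^2-w^2=3$. So $a$ stays negative, and no positive label is learned.

\section{Fisher information of wide random networks}

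So far the constants depend on the architecture, and they might deteriorate as the width grows. We now show that they do not. Consider $L\ge1$ hidden layers of widths $n_1,\dots,n_L$ on an input $x^0\in\R^{n_0}$:
\begin{equation}\label{eq:mlp}
 x^l_i=\varphi\Big(\sum_jw^l_{ij}x^{l-1}_j+b^l_i\Big),\qquad
 f=\frac1{n_L}\sum_jw^{L+1}_jx^L_j .
\end{equation}
We assume that $\varphi$ is tame, continuous, $C^1$ away from $0$, and that for some $\beta\ge1$
\begin{equation}
 |\varphi'(u)|\le\beta,\qquad|\psi(u)|\le\beta,\qquad\text{where }\psi(u)=\varphi(u)-u\varphi'(u),\quad\psi(0)=\varphi(0).
\end{equation}
This holds for ReLU, leaky ReLU, ELU, tanh, the sigmoid, softplus, GELU and SiLU.

We use the normalized variables
\[
 h_l=\frac{x^l}{\sqrt{n_l}},\qquad W_l=\sqrt{\frac{n_{l-1}}{n_l}}\,w^l,\qquad b_l=\frac{b^l}{\sqrt{n_l}},\qquad a=\frac{w^{L+1}}{\sqrt{n_L}},
\]
and take all gradients with respect to $\theta=(a,W_1,b_1,\dots,W_L,b_L)$. This is the feature-learning, or maximal update, scaling of Yang and Hu (2021). For $L=1$ it is the usual mean field scaling. The Euclidean norm of $\theta$ can grow with the width, so in this section we put
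\begin{equation}\label{eq:rop}
 r(\theta)=\max\{2,\ |a|,\ \|W_1\|,\ |b_1|,\dots,\|W_L\|,\ |b_L|\}.
\end{equation}
This is again a $1$-Lipschitz function of $\theta$.

Let $s_{lj}=1/\sqrt{n_l}$. For the $k$-th example, the forward signals are $h_0^k=x_k/\sqrt{n_0}$ and
\begin{equation}\label{eq:fwd}
 z^k_l=W_lh^k_{l-1}+b_l,\qquad
 h^k_{lj}=s_{lj}\,\varphi(u^k_{lj}),\qquad u^k_{lj}=\frac{z^k_{lj}}{s_{lj}},\qquad F_k=a\cdot h^k_L .
\end{equation}
The $k$-th row of any $J\in\cJ(\theta)$ has the components
\begin{equation}\label{eq:rows}
 h^k_L\ \text{ for }a,\qquad \delta^k_l(h^k_{l-1})^T\ \text{ for }W_l,\qquad \delta^k_l\ \text{ for }b_l,
\end{equation}
where the backward signals satisfy
\begin{equation}\label{eq:bwd}
 \gamma^k_L=a,\qquad\gamma^k_{l-1}=W_l^T\delta^k_l\ \ (l\ge2),\qquad
 \delta^k_{lj}=\varphi'(u^k_{lj})\gamma^k_{lj}\ \text{ if }z^k_{lj}\ne0,
\end{equation}
and $|\gamma^k_l|\le(\beta r)^L$. Indeed, the gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. So for almost every $\theta$, the gradient of $F_k$ is given by backpropagation with $\varphi'(0)$ replaced by $0$. The relations above and the bound survive limits and convex combinations.

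We now let the numbers $s_{lj}$ vary. A \emph{state of size at most $R$} consists of arbitrary hidden widths, numbers $s_{lj}>0$ with $\sum_js_{lj}^2=1$, parameters $\theta$, and signals satisfying \eqref{eq:fwd} and \eqref{eq:bwd}, such that
\[
 r(\theta)\le R,\qquad|\gamma^k_l|\le(\beta R)^L .
\]
A state has an output $F$, and a matrix $J$ defined by \eqref{eq:rows}. One may think of $s_{lj}^2$ as the fraction of the neurons of layer $l$ represented by unit $j$.

\medskip
\noindent\textbf{Compression Lemma}\quad For every state of size at most $R$, there is a state of size at most $R$ with the same $F$ and the same $JJ^T$, whose hidden layers all have width $n_*=(4N+2)^2$.

\begin{proof}
Layer $l$ carries the $4N+2$ vectors $s_l$, $b_l$ and $z^k_l,h^k_l,\gamma^k_l,\delta^k_l$ for $k\le N$. Let $\xi_j\in\R^{4N+2}$ collect their $j$-th components. Their Gram matrix is $\sum_j\xi_j\xi_j^T$. By Carath\'eodory's theorem for cones, it equals $\sum_{j\in S}t_j^2\xi_j\xi_j^T$ with $t_j>0$ and at most $n_*$ terms. By splitting terms we may take exactly $n_*$.

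Let the new units carry the vectors $t_j\xi_j$. The ratios $u^k_{lj}$ are unchanged, so the relations within each unit in \eqref{eq:fwd} and \eqref{eq:bwd} still hold. The norms of $s_l$, $b_l$ and $\gamma_l^k$ are unchanged as well.

Since the Gram matrices agree, there is a linear map $U_l$ which sends each old vector to its new version, is isometric on their span, and vanishes on the orthogonal complement. Put $U_0=I$, $\tilde W_l=U_lW_lU_{l-1}^T$ and $\tilde a=U_La$. Because $U_l^TU_l$ fixes the old vectors, the linear relations between layers hold for the new ones. Also $\|\tilde W_l\|\le\|W_l\|$ and $|\tilde a|=|a|$. Finally, $F_k=\gamma_L^k\cdot h_L^k$ and
\[
 (JJ^T)_{kk'}=h^k_L\cdot h^{k'}_L+\sum_l\big(\delta^k_l\cdot\delta^{k'}_l\big)\big(1+h^k_{l-1}\cdot h^{k'}_{l-1}\big)
\]
depend only on the Gram matrices.
\end{proof}

Theorem 1 cannot simply be applied to the compressed network. The numbers $s_{lj}$ are not trained, and a union of null sets over all their values need not be null. The next proof uses the fact that a change of $s_{lj}$ can be imitated by rescaling the weights into and out of the unit.

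\begin{theorem}\upshape
There is an open cone $\cR_\infty\subset\R^N$ with null complement, determined by $L$, $\varphi$ and the inputs, with the following property. For every compact $Q\subset\cR_\infty$ there is $c_Q>0$ such that, for all widths $n_1,\dots,n_L$ and all $\theta$ with $F(\theta)\in Q$,
\[
 \kappa(\theta)\ge\frac{c_Q}{r(\theta)\log r(\theta)},
\]
where $r$ is given by \eqref{eq:rop}.
\end{theorem}

\begin{proof}
Let $\mu(y,R)$ be the smaller of $1$ and the infimum of $|J^T\nu|$ over unit vectors $\nu$ and states of size at most $R$ with $F=y$. By the Compression Lemma it is enough to use states of width $n_*$, so $\mu$ is tame. We verify the hypotheses of the Cone Lemma. Multiplying $a$, $\gamma$ and $\delta$ by $p$ proves (b).

For (a), put $\omega=\epsilon/\log R$. For $y\in E=E(R,\epsilon)$, select a state of width $n_*$ and size at most $R$, and a unit vector $\nu$, such that
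\[
 F=y,\qquad|J^T\nu|\le\omega/R .
\]
The selection is tame in $(y,R,\epsilon)$, and it is $C^1$ near almost every $y\in E$. Below, $C$ denotes constants independent of $R$ and $\epsilon$.

For each unit and example, omitting the indices, we have at almost every $y\in E$
\begin{equation}\label{eq:unit}
 \gamma\,\partial_ih=\delta\,\partial_iz+\gamma\,\psi(u)\,\partial_is .
\end{equation}
Where $z\ne0$, this follows by differentiating $h=s\varphi(z/s)$. Almost everywhere on $\{z=0\}$ we have $\partial_iz=\partial_iu=0$. Since $\varphi$ is Lipschitz, $\partial_ih=\varphi(0)\partial_is$ there, and \eqref{eq:unit} holds again.

We differentiate $F_k=y_k$ and apply \eqref{eq:unit}, \eqref{eq:fwd} and \eqref{eq:bwd} from the last layer to the first. Multiplying by $\nu_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:key}
 \nu_i=(J^T\nu)\cdot\partial_i\theta+\sum_{l,j}q_{lj}\,\partial_is_{lj},\qquad
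 q_{lj}=\sum_k\nu_k\gamma^k_{lj}\psi(u^k_{lj}).
\end{equation}

We bound $q_{lj}$ in two ways. First, $|q_{lj}|\le CR^L$, because $\psi$ is bounded. Second,
\[
 s_{lj}q_{lj}=\sum_k\nu_k\gamma^k_{lj}h^k_{lj}-\sum_k\nu_k\delta^k_{lj}z^k_{lj}.
\]
The first sum is the inner product of the outgoing weights of unit $j$ with the corresponding components of $J^T\nu$. The second is the same for its incoming weights and bias. These two groups of parameters have norms at most $R$ and $\sqrt2R$, so $|s_{lj}q_{lj}|\le3\omega$. Combining the two bounds gives
\[
 |q_{lj}|\le\frac{C\omega}{s_{lj}+\omega R^{-L}} .
\]
Therefore \eqref{eq:key} yields
\[
 1\le\sum_i\Big\{\frac{\omega}{R}\,|\partial_i\theta|+C\omega\sum_{l,j}\big|\partial_i\log(s_{lj}+\omega R^{-L})\big|\Big\}.
\]
The coordinates of $\theta$ lie in $[-R,R]$. Since $0<s_{lj}\le1$, each logarithm ranges over an interval of length at most
\[
 \log(1+R^L/\omega)\le(L+2)\log R+\log(1/\epsilon).
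\]
Integrating over $E$ and using \eqref{eq:var}, we conclude that
\[
 \vol E\le\frac{C\epsilon}{\log R}\big(\log R+\log(1/\epsilon)\big)\le C'\epsilon\log(1/\epsilon).
\]
This is (a). Every network \eqref{eq:mlp}, together with any $J\in\cJ(\theta)$, is a state of size at most $r(\theta)$. So the Cone Lemma gives the theorem.
\end{proof}

Units with very small $s_{lj}$ have cost a factor $\log r$. This loss is harmless because $\int^\infty dr/(r\log r)$ diverges, which is what the Ray Lemma uses.

We now take all hidden widths equal to $n$ and choose the initial parameters at random. The weights $w^l_{ij}$ and biases $b^l_i$ are independent centered Gaussian variables with variances $\sigma_l^2/n_{l-1}>0$ and $\sigma_{bl}^2>0$. The output weights are independent of them and of each other, with law $N(0,\sigma_{L+1}^2)$, where $\sigma_{L+1}=0$ is allowed.

\begin{theorem}\upshape
Assume that the inputs are distinct and that $\varphi$ is not affine. For every $y\in\cR_\infty$ and $m\in(0,1]$, there are positive constants $\kappa_*$, $K$ and $T_0$, independent of $n$, such that the conclusions of Theorems 2 and 3 hold with probability tending to one as $n\to\infty$.

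In particular, the natural gradient flow satisfies $\cL(\theta(t))=e^{-2t}\cL(\theta_0)$, and the unit-wise and ordinary gradient flows with any ramp time $T\ge T_0$ satisfy \eqref{eq:track}. Along all these flows, the $N$-th eigenvalue of the Fisher matrix stays at least $\kappa_*^2$, and the weights converge.
\end{theorem}

\begin{proof}
Appendix II shows that \eqref{eq:init} holds with probability tending to one, with $r_0,\kappa_0,\rho$ independent of $n$. It also shows that $F_0\to0$ in probability. The proof of the Ray Lemma used only \eqref{eq:main} and the fact that $r\ge2$ is $1$-Lipschitz. We may therefore apply it with \eqref{eq:rop}, and with Theorem 5 in place of Theorem 1. The resulting $\zeta$ and $\kappa_*$ do not depend on $n$. Hence $\theta_0$ is admissible with probability tending to one, and the proofs of Theorems 2 and 3 apply unchanged.
\end{proof}

\noindent\textbf{Remark:} This learning is not lazy. Take ReLU and $\sigma_{L+1}=0$. All backward signals vanish at the start. At the end $\delta^k_L\cdot z^k_L=y_k$, while $|z_L^k|$ is bounded independently of $n$. So the block of $G$ belonging to $b_L$ grows from zero to a size that does not vanish as $n\to\infty$.

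\section{Conclusions}

We have bounded the Fisher information of a network from below in terms of its output and the size of its weights. The bound holds near almost every label vector and uses no randomness of the weights, so it remains valid during and after learning. It implies that the natural gradient, started at a nonsingular point with zero output, has no plateaus in any tame network with a linear output layer. With a ramp of the labels, the explicit unit-wise natural gradient also reaches zero loss. For random deep networks that learn features, both statements are uniform in the width.

The results have limits. They concern the training loss on a fixed finite sample. We give no estimate of $\kappa_*$ or $T_0$ in terms of $N$, the depth or the label noise, so we make no claim of polynomial running time. Theorem 4 requires a $C^1$ network, and we have not shown that its learning rate can be chosen independently of the width.

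\section*{Appendix I: \; Finite learning rates}

We prove Theorem 4. Let $\theta_i$ be the parameter after $i$ steps in case (i), and after $i$ epochs in case (ii). We show by induction that the polygon through $\theta_0,\dots,\theta_i$ satisfies \eqref{eq:ray}, together with the bounds on the residuals stated below. For $i=0$ we take $\alpha=0$.

By the Ray Lemma, the induction hypothesis gives $\kappa_i:=\kappa(\theta_i)\ge\kappa_*$ and $|\theta_i-\theta_0|\le K/\kappa_*$. On the closed ball of radius $K/\kappa_*+1$ about $\theta_0$, the functions $J$, $M$ and $\kappa$ are bounded and uniformly continuous. We write $o(1)$ for quantities tending to zero with $\eta$ and $\lambda$, uniformly in $i$. The residuals are bounded, so the next edge has length $O(\eta)$. For small $\eta$ it lies in this ball, and $\kappa\le2\kappa_i$ on it. The matrices $J$ and $M$ below are evaluated at $\theta_i$.

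\medskip
(i) Put $e_i=y-F(\theta_i)$. The step $\Delta=\eta J^T(JJ^T+\lambda I)^{-1}e_i$ satisfies
\[
 |\Delta|\le\eta|e_i|/\kappa_i,\qquad|J\Delta-\eta e_i|\le\eta\lambda|e_i|/\kappa_*^2 .
\]
Hence $|e_{i+1}-(1-\eta)e_i|\le o(1)\eta|e_i|$. It follows that
\[
 |e_{i+1}|\le(1-\eta/2)^{i+1}|v|,\qquad|e_{i+1}-(1-\eta)^{i+1}v|\le o(1)\,\eta\sum_{j\le i}|e_j|=o(1).
\]
Put $\alpha=1-(1-\eta)^{i+1}$ on the new edge. There $|F-\alpha y|\le|F_0|+o(1)\le\zeta$. The integral in \eqref{eq:ray} is at most $2\eta\sum_{j\le i}|e_j|\le4|v|\alpha\le K\alpha$. This completes the induction.

\medskip
(ii) Put $\alpha_i=\min\{1,i\eta/T\}$, $e_i=y_{i\eta}-F(\theta_i)$ and $\tilde e_i=y_{i\eta}-F(\theta_{i+1})$. Each of the $N$ updates in the epoch changes $\theta$ and the residual by $O(\eta)|e_i|$. Therefore, up to errors of norm $o(1)\eta|e_i|$,
\[
 \theta_{i+1}-\theta_i=\eta MJ^Te_i,\qquad\tilde e_i=e_i-\eta JMJ^Te_i .
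\]
Since $|e_i|\le|J^Te_i|/\kappa_*$, the errors can be absorbed, and we get
\[
 |\theta_{i+1}-\theta_i|\le\frac{2\eta}{m}|J^Te_i|,\qquad
 |\tilde e_i|\le|e_i|-\frac{\eta m\kappa_i}{2}|J^Te_i| .
\]
We also have $e_0=0$ and $|e_{i+1}|\le|\tilde e_i|+|v|(\alpha_{i+1}-\alpha_i)$. Thus
\[
 |e_{i+1}|\le\big(1-\eta m\kappa_*^2/2\big)|e_i|+|v|(\alpha_{i+1}-\alpha_i),
\]
and the residuals are at most $2|v|/(m\kappa_*^2T)\le\zeta/4$.

Put $\alpha=\alpha_i$ on the new edge. There $|F-\alpha y|\le|F_0|+2|e_i|\le\zeta$. The integral in \eqref{eq:ray} is at most
\[
 \frac{8}{m^2}\sum_{j\le i}\big(|e_j|-|\tilde e_j|\big)\le\frac{8|v|}{m^2}\,\alpha_i\le K\alpha .
\]
This completes the induction. Once $\alpha_i=1$, the residual decreases geometrically.

\medskip
In both cases the polygon has finite length, so the parameters converge. \qed

\section*{Appendix II: \; Initial state of a random network}

The entries of $W_l$, $b_l$ and $a$ have variances $\sigma_l^2/n$, $\sigma_{bl}^2/n$ and $\sigma_{L+1}^2/n$. By the standard bound on the norm of a Gaussian matrix, $r(\theta_0)\le r_0$ for a constant $r_0$, with probability tending to one. The map $z_l\mapsto h_l$ is $\beta$-Lipschitz, and $|h_l|\le\beta+\beta|z_l|$. By induction on $l$, each $h^k_L$ is bounded and Lipschitz on the ball $|\theta-\theta_0|\le1$, with constants independent of $n$. Given the hidden layers, $F_k(\theta_0)$ is centered Gaussian with variance $\sigma_{L+1}^2|h_L^k|^2/n$. So $F_0\to0$ in probability.

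Let $\Sigma^0$ be the Gram matrix of $h^1_0,\dots,h^N_0$. Given layer $l-1$, the units of layer $l$ are independent and identically distributed. By Chebyshev's inequality and induction, the Gram matrix of $h^1_l,\dots,h^N_l$ converges in probability to
\[
 \Sigma^l_{kk'}=\mathrm{E}\big[\varphi(u_k)\varphi(u_{k'})\big],\qquad
 u\sim N\big(0,\ \sigma_l^2\Sigma^{l-1}+\sigma_{bl}^2\mathbf{1}\mathbf{1}^T\big).
\]

We recall the standard proof that $\Sigma^L$ is positive definite. If $\nu^T\Sigma^1\nu=0$, then by continuity $\sum_k\nu_k\varphi(w\cdot x_k+b)=0$ for all $w$ and $b$. Choose $w$ so that the numbers $t_k=w\cdot x_k$ are distinct, and replace $w$ by $\tau w$. We mollify in $b$ and differentiate $p$ times at $\tau=0$. This gives $\tilde\varphi^{(p)}(b)\sum_k\nu_kt_k^p=0$ for every mollification $\tilde\varphi$ of $\varphi$. Being Lipschitz and not affine, $\varphi$ is not a polynomial. Hence $\sum_k\nu_kt_k^p=0$ for every $p\ge0$, and $\nu=0$. For $l\ge2$, the vector $u$ has full support by induction. Then $\nu^T\Sigma^l\nu=0$ gives $\sum_k\nu_k\varphi(u_k)=0$ for all $u$, and again $\nu=0$.

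The block of $J$ belonging to $a$ has the rows $h^k_L$. So $\kappa(\theta)$ is at least the smallest singular value of the matrix with these rows. At $\theta_0$, with probability tending to one, this value exceeds $2\kappa_0$, where $\kappa_0=\frac13\lambda_{\min}(\Sigma^L)^{1/2}$. By the Lipschitz bound it stays above $\kappa_0$ on a ball whose radius $\rho$ does not depend on $n$. This proves \eqref{eq:init}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Amari, S. (1998). Natural gradient works efficiently in learning. \emph{Neural Computation}, 10.
\item Amari, S., Karakida, R., \& Oizumi, M. (2018). Fisher information and natural gradient learning of random deep networks. arXiv:1808.07172.
\item Amari, S., Park, H., \& Ozeki, T. (2006). Singularities affect dynamics of learning in neuromanifolds. \emph{Neural Computation}, 18.
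\item Arbel, M., Menegaux, R., \& Wolinski, P. (2023). Rethinking Gauss-Newton for learning over-parameterized models. \emph{NeurIPS}. arXiv:2302.02904.
\item Boursier, E., \& Flammarion, N. (2024). Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
\item Chen, Z., Vanden-Eijnden, E., \& Bruna, J. (2022). On feature learning in neural networks with global convergence guarantees. \emph{ICLR}.
\item Chen, Z., Yang, G., Zhao, Q., \& Gu, Q. (2025). Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. \emph{ICML}.
\item Chizat, L., \& Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}.
\item Chizat, L., Oyallon, E., \& Bach, F. (2019). On lazy training in differentiable programming. \emph{NeurIPS}.
\item Chow, S.-N., Mallet-Paret, J., \& Yorke, J. A. (1978). Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Mathematics of Computation}, 32.
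\item Clarke, F. H. (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.
\item Davis, D., Drusvyatskiy, D., Kakade, S., \& Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 20.
\item Filippov, A. F. (1988). \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer.
\item Fukumizu, K., \& Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13.
\item Ioffe, A. D. (2007). A Sard theorem for tame set-valued mappings. \emph{Journal of Mathematical Analysis and Applications}, 335.
\item Jacot, A., Golikov, E., Hongler, C., \& Gabriel, F. (2022). Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. \emph{NeurIPS}.
\item Karakida, R., \& Osawa, K. (2020). Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. \emph{NeurIPS}. arXiv:2010.00879.
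\item Kurdyka, K., Orro, P., \& Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. \emph{Journal of Differential Geometry}, 56.
\item Nguyen, P.-M., \& Pham, H. T. (2023). A rigorous framework for the mean field limit of multilayer neural networks. \emph{Mathematical Statistics and Learning}, 6.
\item Ollivier, Y. (2015). Riemannian metrics for neural networks I: feedforward networks. \emph{Information and Inference}, 4.
\item Petit, R., Poon, C., \& Peyr\'e, G. (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\item Rabier, P. J. (1997). Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds. \emph{Annals of Mathematics}, 146.
\item Rattray, M., Saad, D., \& Amari, S. (1998). Natural gradient descent for on-line learning. \emph{Physical Review Letters}, 81.
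\item Smale, S. (1976). A convergent process of price adjustment and global Newton methods. \emph{Journal of Mathematical Economics}, 3.
\item Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik}, 508.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Yang, G., \& Hu, E. J. (2021). Tensor programs IV: feature learning in infinite-width neural networks. \emph{ICML}.
\item Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Mathematische Annalen}, 264.
\item Zhang, G., Martens, J., \& Grosse, R. (2019). Fast convergence of natural gradient descent for over-parameterized neural networks. \emph{NeurIPS}.
\end{list}

\end{document}
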